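# COMPETITIVE PRICES WHEN INVESTMENT IS IRREVERSIBLE

Claude

*Autonomous unpublished manuscript*

## An Elementary Construction

A short proof is given of the Mitra–Ray price characterization of optimal programs in the one-good model with irreversible investment. Net-output and utility functions are continuous, concave and strictly increasing, and may vary over time. Provided that positive consumption is feasible at some date, every optimal program is shown to be competitive. The prices are obtained one after another, each as an infimum of ratios, by a single argument for finite and infinite horizons. No separation theorem, value function or limit of finite-horizon prices is used. The converse statements are also proved, the infinite-horizon one for regular and efficient programs.

## 1. Introduction

The aim of this paper is to simplify the proof of the central result of Mitra and Ray (1983). When depreciated capital cannot be consumed, an optimal program may have no supporting prices of the traditional kind. Mitra and Ray showed that support is restored if new output and capital are priced separately. Their characterization has two parts.

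(a) With a finite horizon, competitive programs are optimal. If positive consumption is feasible at some date, optimal programs are competitive (their Theorems 4.1 and 4.2).

(b) With an infinite horizon, regular programs which are competitive and efficient are optimal. Every optimal program is competitive and efficient (their Theorems 4.3 and 4.4).

All four statements are proved below, under the original assumptions and with the original numbers. The difficult step is the existence of prices, and it will be helpful to recall the two ways in which the literature handles it.

The first begins with a finite horizon. Mitra and Ray apply the separation theorem three times, and check the signs and the non-vanishing of the resulting coefficients. For an infinite horizon, they price each truncation of the optimal program, bound these prices by a forward and a backward argument, and extract a diagonal subsequence. One can shorten the finite case by quoting the Kuhn–Tucker theorem for concave programs [see Uzawa (1958)]. This, however, moves the separation argument into the citation, and leaves the passage to the limit still to be made. For a later use of truncation and diagonalization, see Bachir and Blot (2016).

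The second way, which is closer to the present one, is due to Weitzman (1973). Prices are constructed by forward induction, as supports of the value function. McKenzie (1986) gives a version for undiscounted criteria, and Mitra (2006) surveys the discounted theory. No limit of prices is taken. But the value function has to be introduced and shown to have a support, and a separation argument is needed at each date.

Here we keep Weitzman's idea of moving forward in time, but price only one constraint at each step. The goods are listed in the order

$$\text{capital at }0,\quad \text{output at }1,\quad \text{capital at }1,\quad \text{output at }2,\quad\dots$$

Each good after the first can be produced from its predecessor. Once the predecessor has a price and may be bought freely, it is trivial to create a surplus of the next good. Such a surplus is all that is needed to price that good in turn. Moreover, the competitive conditions concern changes in a single variable, and such a change disturbs at most three constraints. The induction therefore establishes each condition after finitely many steps, whatever the horizon.

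The one tool required, Lemma 4.1, is not new. It is the one-constraint case of the Kuhn–Tucker theorem, and its short proof, given in full, is the comparison of ratios familiar from the extension step of the Hahn–Banach theorem. In a related spirit, Weitzman (2000) proves the supporting hyperplane theorem by induction, using cost functions. The contribution of this paper is the observation that, with the ordering above, this lemma replaces the separation arguments, the price bounds and the diagonal process together. I know of no earlier proof of the theorem on these lines.

Section 2 describes the model. Section 3 gives condensed proofs of the two efficiency theorems of Mitra and Ray, the first of which is needed for (b). Section 4 proves (a) and (b). The new argument consists of Lemma 4.1 and the proof of Theorem 4.2, and it can be read directly after section 2. The applications to stationary models in section 5 of Mitra and Ray are not revisited.

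## 2. Programs and prices

The *horizon* $T$ is a positive integer or $\infty$. Dates and indices are always finite integers. The net-output functions $g_t$, the surviving fractions of capital $\delta_t$, and the utility functions $u_t$ satisfy[^1]

(T) $g_t:\mathbf R_+\to\mathbf R_+$ is continuous, concave and strictly increasing, and $0\le\delta_t\le1$, for $t\ge0$;

(U) $u_t:\mathbf R_+\to\mathbf R$ is continuous, concave and strictly increasing, for $t\ge1$.

[^1]: Mitra and Ray write "increasing", and use the word in the strict sense, both in showing that $p_t>0$ and in bounding the prices of truncated programs.

An initial stock $\mathbf x>0$ is given and, if $T$ is finite, so is a target stock $b\ge0$. A *feasible program* $\langle x,c,z\rangle$ consists of non-negative stocks $(x_t)_0^T$, consumptions $(c_t)_1^T$ and investments $(z_t)_1^T$, such that $x_0=\mathbf x$,

$$c_t+z_t=g_{t-1}(x_{t-1}),\qquad x_t=\delta_{t-1}x_{t-1}+z_t,\qquad 1\le t\le T,\tag{2.1}$$

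and, if $T$ is finite, $x_T\ge b$. Irreversibility is the condition $z_t\ge0$.

A feasible program is *optimal* if, for every feasible $\langle x',c',z'\rangle$,

$$\liminf_{N\to\infty}\sum_{t=1}^{\min(N,T)}[u_t(c'_t)-u_t(c_t)]\le0.\tag{2.2}$$

It is *inefficient* if some feasible program provides at least as much consumption at every date and more at some date, and *efficient* otherwise. When $T=\infty$, it is *regular* if $x_t>0$ for all $t$ and $\liminf_{t\to\infty}z_t/x_t>0$.

Consider non-negative prices $(p_t)_1^T$ for output and $(r_t)_0^T$ for capital, not all zero. The profit from holding a stock $y$ at date $t$ is

$$\pi_t(y)=p_{t+1}g_t(y)+r_{t+1}\delta_ty-r_ty.$$

A feasible program is *competitive in production* if there are such prices with

$$\pi_t(x_t)\ge\pi_t(y)\quad\text{for all }y\ge0,\qquad 0\le t<T,\tag{2.3}$$

$$p_t\ge r_t\quad\text{and}\quad(p_t-r_t)z_t=0,\qquad 1\le t\le T,\tag{2.4}$$

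$$r_T(x_T-b)=0\quad\text{if }T\text{ is finite}.\tag{2.5}$$

It is *competitive* if the prices can be chosen so that, in addition,

$$u_t(c_t)-p_tc_t\ge u_t(y)-p_ty\quad\text{for all }y\ge0,\qquad 1\le t\le T.\tag{2.6}$$

These are the definitions of Mitra and Ray, written so as to cover both horizons at once.

## 3. Consumption value and efficiency

We begin with the usual accounting of value losses. At any prices, eqs. (2.1) imply

$$p_tc_t=\pi_{t-1}(x_{t-1})+r_{t-1}x_{t-1}-r_tx_t-(p_t-r_t)z_t.\tag{3.1}$$

**Lemma 3.1.** *Let $\langle x,c,z\rangle$ be competitive in production, and let $\langle x',c',z'\rangle$ be feasible. Put $d_t=x_t-x'_t$ and $\ell_t=\pi_t(x_t)-\pi_t(x'_t)\ge0$. Then, for $1\le N\le T$,*

$$\sum_{t=1}^Np_t(c'_t-c_t)\le r_Nd_N-\sum_{t=0}^{N-1}\ell_t.\tag{3.2}$$

*Proof.* By (3.1) and (2.4), $p_t(c'_t-c_t)\le r_td_t-r_{t-1}d_{t-1}-\ell_{t-1}$. Sum over $t$, noting that $d_0=0$. ∎

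The next two theorems are Mitra and Ray's counterpart, for irreversible investment, of the theorem of Cass and Yaari (1971). The perturbation used in the first proof is Mitra and Ray's; only its verification is shortened.

**Theorem 3.1.** *Let $T=\infty$, and let $\langle x,c,z\rangle$ be competitive in production. Suppose that some feasible $\langle x',c',z'\rangle$ satisfies*

$$\text{(a)}\ \ \liminf_{N\to\infty}\sum_{t=1}^Np_t(c'_t-c_t)>0,\qquad\text{(b)}\ \ \liminf_{t\to\infty}\frac{z_t}{x_t-x'_t}>0.\tag{3.3}$$

*Then $\langle x,c,z\rangle$ is inefficient.*

*Proof.* By (3.2) and (3.3), there are $\beta>0$, $\alpha\in(0,1]$ and $N\ge1$ such that, for $t\ge N$,

$$r_td_t\ge\beta+\sum_{s<t}\ell_s>0,\qquad z_t\ge\alpha d_t>0.$$

In particular, $p_t=r_t>0$ for $t\ge N$. Put $\varepsilon_t=0$ for $t<N$, and

$$\varepsilon_t=\frac{\alpha}{r_t}\Big(\beta+\sum_{s<t}\ell_s\Big)\quad\text{for }t\ge N.$$

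Then $0<\varepsilon_t\le\alpha d_t\le z_t\le x_t$ for $t\ge N$.

Let $x''_t=x_t-\varepsilon_t\ge0$, and define $z''_t$ and $c''_t$ by (2.1). We have $z''_t\ge z_t-\varepsilon_t\ge0$ for all $t$. Also, $c''_t=c_t$ for $t<N$, and $c''_N=c_N+\varepsilon_N$. For $t\ge N$, the stock $x''_t$ is a convex combination of $x_t$ and $x'_t$, with weight at most $\alpha$ on $x'_t$. Since $\pi_t$ is concave, (3.1) gives

$$p_{t+1}(c''_{t+1}-c_{t+1})=[\pi_t(x''_t)-\pi_t(x_t)]+[r_{t+1}\varepsilon_{t+1}-r_t\varepsilon_t]\ge-\alpha\ell_t+\alpha\ell_t=0.$$

Thus $\langle x'',c'',z''\rangle$ is feasible, never provides less consumption, and provides more at date $N$. ∎

The converse is not needed later, but takes only a few lines. Write $g_t^+$ for the right-hand derivative of $g_t$.

**Theorem 3.2.** *Let $T=\infty$, and let $\langle x,c,z\rangle$ be inefficient and competitive in production, with $p_t>0$ for all $t$. Suppose that $g_t^+(x_t)\ge\gamma>0$ for all $t$. Then some feasible program satisfies (3.3).*

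*Proof.* Take a feasible program with $c'_t\ge c_t$ for all $t$, the first strict inequality occurring at date $s$. Then (3.3a) holds, and $d_s=c'_s-c_s>0$. Whenever $d_t>0$, concavity gives

$$e_t\equiv z_{t+1}-z'_{t+1}\ge g_t(x_t)-g_t(x'_t)\ge\gamma d_t.$$

Since $d_{t+1}=\delta_td_t+e_t$, it follows that $0<d_{t+1}\le(1+1/\gamma)e_t\le(1+1/\gamma)z_{t+1}$. By induction this holds for all $t\ge s$, which proves (3.3b). ∎

## 4. Competition and optimality

With a finite horizon, sufficiency of the competitive conditions follows in the standard way.

**Theorem 4.1.** *If $T$ is finite, every competitive program is optimal.*

*Proof.* For any feasible $\langle x',c',z'\rangle$, (2.6), (3.2) and (2.5) give

$$\sum_{t=1}^T[u_t(c'_t)-u_t(c_t)]\le\sum_{t=1}^Tp_t(c'_t-c_t)\le r_T(x_T-x'_T)\le r_T(x_T-b)=0.\qquad∎$$

For necessity, we need to know how to replace a single constraint by a price.

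**Lemma 4.1.** *Let $F$ and $h$ be real-valued concave functions on a convex set $Y$. Suppose that $F(a)\le0$ whenever $h(a)\ge0$, and that $h$ is positive somewhere on $Y$. Then*

$$\lambda=\inf\{-F(a)/h(a):a\in Y,\ h(a)>0\}\tag{4.1}$$

*is finite and non-negative, and $F+\lambda h\le0$ on $Y$.*

*Proof.* Only the last inequality, at a point $a'$ with $h(a')<0$, is not immediate. Take any $a$ with $h(a)>0$, and form the convex combination of $a$ and $a'$ with weights proportional to $|h(a')|$ and $h(a)$, respectively. At this point $h\ge0$ by concavity, so $F\le0$. Concavity of $F$ now gives $|h(a')|F(a)+h(a)F(a')\le0$, that is,

$$F(a')/|h(a')|\le-F(a)/h(a).$$

Taking the infimum over $a$ yields $F(a')\le\lambda|h(a')|$. ∎

We can now prove the main result, for both horizons together.

**Theorem 4.2.** *Let $T$ be finite or infinite, and suppose that some feasible program has positive consumption at some date. Then every optimal program is competitive.*

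*Proof.* Let $a^*=\langle x^*,c^*,z^*\rangle$ be optimal. Then $c^*_\tau>0$ for some $\tau$, since otherwise the program in the hypothesis would violate (2.2).

Call $a=\langle x,c,z\rangle$ a *plan* if its entries are non-negative, all but finitely many of them agree with those of $a^*$, and $x_T\ge b$ if $T$ is finite. A plan need not satisfy (2.1) or $x_0=\mathbf x$. On the convex set of plans, define the utility gain

$$U(a)=\sum_{t=1}^T[u_t(c_t)-u_t(c^*_t)]$$

and, for $1\le t\le T$, the surpluses of the successive goods,

$$h_0(a)=\mathbf x-x_0,\qquad h_{2t-1}(a)=g_{t-1}(x_{t-1})-c_t-z_t,\qquad h_{2t}(a)=\delta_{t-1}x_{t-1}+z_t-x_t.$$

These functions are real-valued and concave, and they vanish at $a^*$. At any plan, only finitely many of the $h_j$ are non-zero. Let $X_n$ be the convex set of plans with $h_j\ge0$ for all $j\ge n$. (If $T$ is finite, $X_{2T+1}$ is the set of all plans.)

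*(i) $U\le0$ on $X_0$.*

Given $a\in X_0$, start from $x'_0=\mathbf x$, make the investments $z_t$, and define $x'_t$ and $c'_t$ by (2.1). By induction, $x'_t\ge x_t$ for all $t$. Hence $c'_t\ge g_{t-1}(x_{t-1})-z_t\ge c_t$. So $\langle x',c',z\rangle$ is feasible, and (2.2) gives $U(a)\le0$.

*(ii) Each $h_n$ is positive somewhere on $X_{n+1}$.*

If $n=2t-1$, add one unit to the entry $x^*_{t-1}$ of $a^*$. If $n=2t>0$, add one unit to $z^*_t$. In either case $h_n$ becomes positive, and no later surplus falls.

If $n=0$, multiply every entry of $a^*$ dated before $\tau$ by $\theta\in(0,1)$, set $c_\tau=0$ and $z_\tau=z^*_\tau+c^*_\tau/2$, and leave the other entries alone. Then $h_0=(1-\theta)\mathbf x>0$. For $0<j<2\tau-1$ we have $h_j\ge0$, because $g_t(\theta y)\ge\theta g_t(y)$ by (T). For $j>2\tau$ we have $h_j=0$. Finally, $h_{2\tau-1}$ and $h_{2\tau}$ both tend to $c^*_\tau/2$ as $\theta\to1$, so they are positive for $\theta$ near $1$.

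*(iii) Construction of the prices.*

We choose $\lambda_0,\lambda_1,\ldots\ge0$ successively so that

$$F_n\equiv U+\sum_{j<n}\lambda_jh_j\le0\quad\text{on }X_n.\tag{4.2}$$

For $n=0$, this is (i). Suppose that (4.2) holds for some $n\le2T$. The set $X_n$ is the part of $X_{n+1}$ on which $h_n\ge0$. So, by (ii), Lemma 4.1 applies with $Y=X_{n+1}$, $F=F_n$ and $h=h_n$. It supplies a $\lambda_n$ for which (4.2) holds at $n+1$.

Given any plan $a$, apply (4.2) with $n$ beyond every index $j$ for which $h_j(a)\ne0$. This gives

$$L(a)\equiv U(a)+\sum_j\lambda_jh_j(a)\le0=L(a^*).\tag{4.3}$$

Put $p_t=\lambda_{2t-1}$ and $r_t=\lambda_{2t}$.

*(iv) The competitive conditions.*

Replace a single entry of $a^*$ by a variable $y$. Up to an additive constant, $L$ becomes the function in the third column below. By (4.3), the original entry maximizes this function over the stated range, and that is the condition in the last column.

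| Entry | Range | Function of $y$ | Condition |
|---|---|---|---|
| $x_t$, for $0\le t<T$ | $y\ge0$ | $\pi_t(y)$ | (2.3) |
| $z_t$ | $y\ge0$ | $(r_t-p_t)y$ | (2.4) |
| $x_T$, if $T$ is finite | $y\ge b$ | $-r_Ty$ | (2.5) |
| $c_t$ | $y\ge0$ | $u_t(y)-p_ty$ | (2.6) |

Since $u_t$ is strictly increasing, (2.6) forces $p_t>0$. Since $g_t$ is strictly increasing, (2.3) then forces $r_t>0$ for $t<T$. Thus neither price sequence is null. ∎

*Remark.* Formula (4.1) has a direct economic reading. The price of a good is the infimum of the utility cost, per unit, of creating a surplus of it, when earlier goods can be traded at the prices already found and no later good may run short.

The hypothesis of Theorem 4.2 is used only to price the initial stock. With a finite horizon it cannot be omitted.

*Example 4.1. (An optimal program with no consumption need not be competitive)*

Let $T=1$, $b=g_0(\mathbf x)+\delta_0\mathbf x$ and $u_1(c)=\sqrt c$. There is just one feasible program, and it has $c_1=0$. Condition (2.6) would require $\sqrt y\le p_1y$ for all $y\ge0$, which is impossible.

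It remains to record the infinite-horizon characterization. Following Brock (1971), Mitra and Ray state it in terms of competitiveness and efficiency. Sufficiency is deduced from the efficiency theory as in their paper.

**Theorem 4.3.** *If $T=\infty$, every regular program which is competitive and efficient is optimal.*

*Proof.* Suppose that such a program $\langle x,c,z\rangle$ violates (2.2) against a feasible $\langle x',c',z'\rangle$. Then (2.6) gives (3.3a). By (3.2), $0<x_t-x'_t\le x_t$ for all large $t$, so regularity gives (3.3b). Theorem 3.1 now contradicts efficiency. ∎

**Theorem 4.4.** *If $T=\infty$, every optimal program is competitive and efficient.*

*Proof.* Efficiency follows from (2.2), since each $u_t$ is strictly increasing. The program which never invests is feasible, and has $c_1=g_0(\mathbf x)>0$. Hence Theorem 4.2 applies. ∎
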